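\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Optimizing Convex Costs with Observational Data:\\ The Sample Complexity Is Subexponential in the Decision Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observational records are needed to find a $p$-dimensional decision that is as good as the best few percent of past decisions, when the expected cost is known only to be convex and Lipschitz. At inverse polynomial accuracy, the answer is $\exp(p^{1/3+o(1)})$ if the past decisions are Gaussian, and $\exp(p^{1/2+o(1)})$ in the worst case if they follow a known log-concave law. Predicting the cost to the same accuracy takes $\exp(\Omega(p))$ records, even with Gaussian decisions and no noise. The upper bounds come from uncertainty penalization with weights built from smoothed optimal transport maps. In the Gaussian case, the exponent $1/3$ can also be attained in running time.
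\end{abstract}

\section{Introduction}
We consider a decision maker who must set many continuous quantities at once, such as the prices in a product line or the doses in a combination therapy. A record of past decisions is available, but experiments are not. As in Bertsimas and McCord \cite{bm}, the problem has four ingredients:
\begin{itemize}
\item a decision $z$ in a closed convex set $\mathcal Z\subset\R^p$, where $p\ge2$,
\item covariates $x\in\R^d$, seen before the decision is made,
\item a random outcome $Y(z)$, whose law depends on both,
\item a cost $c(z;y)$, with conditional mean $\mu(x,z)=\E[c(z;Y(z))\mid X=x]$.
\end{itemize}
The data are i.i.d.\ triples $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, with realized costs $U_i=c(Z_i;Y_i)$. We assume that there is no hidden confounding and that the noise is subgaussian, as it is when $|c|\le1$.

\begin{assumption}[Ignorability and Noise]\label{as:noise}
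$U_i=\mu(X_i,Z_i)+\xi_i$, where $\E[e^{a\xi_i}\mid X_i,Z_i]\le e^{a^2/2}$ for all $a\in\R$.
\end{assumption}

The direct approach estimates $\mu$ and minimizes the estimate. Bertsimas and McCord argued that this learns more than the decision requires. They penalized the variance and bias of a local average, and proved a regret bound that involves only the data near the optimal decision. In high dimension, however, there are no such data. If the logged decisions are standard Gaussian, the nearest one to any fixed point is at distance $\Omega(\sqrt p)$ until $n$ is exponential in $p$, and the bias term is at least that large.

Convexity is the natural structure to add, since it makes the problem polynomial in $p$ when experiments are allowed \cite{agarwal}. We study what it is worth when they are not. Observational data cannot reveal an optimum that lies far from everything that was tried, so the goal is to match the best $\alpha$ fraction of the logged decisions. This is not a matter of picking the best record, because each decision was tried once and its cost is noisy.

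\subsection{Notation}
We write $\gamma$ for the standard Gaussian measure, $\phi$ for its density, $G$ for a vector with law $\gamma$, and $\phi_\rho$ for the density of $\mathcal N(0,\rho^2I)$. Measures are identified with their densities. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(\gamma)$. The letter $C$ and the symbols $O$ and $\Omega$ stand for universal constants. The Ornstein--Uhlenbeck operator is
\[
P_tT(g)=\E\,T\big(e^{-t}g+\sqrt{1-e^{-2t}}\,G\big).
\]
It preserves $\gamma$ and multiplies Hermite polynomials of degree $k$ by $e^{-tk}$.

\subsection{Related Work}
Variance penalization was studied by Maurer and Pontil \cite{mp} and applied to logged bandit data by Swaminathan and Joachims \cite{sj}. Under the name of pessimism, it now underlies guarantees that need only the comparator to be covered by the data \cite{jin,rashid,xie}. Continuous decisions have been handled by local averaging \cite{bm} and by smoothed importance weights \cite{kz,wks}. These bounds pay either for the entropy of the class of costs or for the probability of a small neighborhood. For general convex costs, both prices are exponential in $p$. Recently, Di, Zhao, Ji and Gu \cite{di} gave a modulus that characterizes offline bandits over convex reward classes. Their benchmark is the global optimum, and they evaluate the modulus for tabular, linear and quadratic models.

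Convex optimization from noisy values has a large literature when the queries are chosen adaptively; see \cite{lattimore}. For passive data, Nazin, Polyak and Tsybakov \cite{npt} obtained rates in fixed dimension. Balkanski and Singer \cite{bs} showed that finding the global minimum of a convex function from samples can take exponentially many of them. We are not aware of a subexponential bound at inverse polynomial accuracy under a coverage condition.

Another relevant area is learning in Gaussian space. Hermite expansions learn convex sets \cite{kos}, and they learn Lipschitz functions from $p^{O(1/\eps^2)}$ samples (see Bizeul and Klartag \cite{bk}). The latter bound is no longer subexponential once $\eps\le p^{-1/2}$. We expand a transport map instead of the cost, and our degree is logarithmic in $1/\eps$.

Several of our tools are classical. That averaging Brenier maps \cite{brenier} preserves density bounds is a form of McCann's displacement convexity \cite{mccann,ac}. Our hard instances are relatives of Nazarov's random polytopes \cite{nazarov}, written as max-stable processes \cite{dehaan}. Our algorithm for the Gaussian case combines F\"ollmer's drift \cite{follmer,lehec} with one-point gradient estimates \cite{fkm}.

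\subsection{Contributions}
We determine the sample complexity of this problem, up to a power of $\ln p$ in the exponent, for Gaussian logging and for the worst log-concave logging law. The two answers differ, and both are far below the cost of prediction. The main step, Lemma~\ref{lem:smooth}, shows that any covered convex set of decisions contains a distribution that has a short description and is still fairly well covered.

\section{Approach}\label{sec:approach}
Fix a covariate vector $x$, an accuracy $\eps\in(0,1]$ and a fraction $\alpha\in(0,1)$.

\begin{assumption}[Objective]\label{as:objective}
The function $\mu$ is $L$-Lipschitz, and $\mu(x,\cdot)$ is convex.
\end{assumption}

Call observation $i$ \emph{relevant} if $|X_i-x|\le\eps/(8L)$. Let $m$ be the number of relevant observations and $\nu_x$ the law of a relevant decision. Without covariates, $m=n$. Given a reference law $\nu$ on $\mathcal Z$, our benchmark is the quantile
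\[
q_\alpha=\min\big\{q:\ \nu\{z:\mu(x,z)\le q\}\ge\alpha\big\}.
\]

\begin{assumption}[Logging]\label{as:logging}
The reference $\nu$ is a known log-concave density with $\E_\nu|Z-\E_\nu Z|^2\le D^2$. For some $\kappa\ge1$, we have $\nu_x\le\kappa\nu$ everywhere and $\nu_x\ge\nu/\kappa$ on $\{z:\mu(x,z)\le q_\alpha+\eps\}$.
\end{assumption}

The basic case is $\nu_x=\nu$. The assumption concerns only the pooled decisions, so the propensities themselves need not be known or smooth.

The method starts from a dictionary of functions $W_1,\dots,W_M\ge0$ on $\mathcal Z$. With sums running over the relevant observations, put $w^j_i=W_j(Z_i)/\sum_lW_j(Z_l)$, discarding $j$ if the denominator vanishes. Define
\[
z^j=\sum_iw^j_iZ_i,\qquad \hat\mu_j=\sum_iw_i^jU_i,\qquad V_j=\sum_i(w^j_i)^2,\qquad B_j=\sum_iw^j_i|X_i-x|.
\]
We prescribe $\hat z=z^{\hat\jmath}$, where $\hat\jmath$ solves
\begin{equation}\label{eq:rule}
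\min_j\ \hat\mu_j+\lambda_1\sqrt{V_j}+\lambda_2B_j .
\end{equation}
This has the form proposed in \cite{bm}, except that distances between decisions are not penalized. By convexity, an average of decisions costs no more than their average cost, however far apart they are.

It remains to choose the dictionary. Ideally it would contain the indicator of the convex set $\{\mu(x,\cdot)\le q_\alpha\}$, but there are too many convex sets. We smooth them as follows. For every closed convex $K\subset\mathcal Z$ with $\nu(K)\ge\alpha$, let $T_K$ be the Brenier map from $\gamma$ to $\nu(\cdot\mid K)$. This is the gradient of a convex function that carries the first law to the second. (If $\nu$ is a possibly truncated Gaussian, we take the Brenier map in coordinates that make the Gaussian standard.) Choose a maximal $\eta$-separated subset of $\{P_tT_K\}_K$ in $L^2(\gamma)$. Let $\pi_j$ be the image of $\gamma$ under its $j$th member, and set
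\begin{equation}\label{eq:dictionary}
W_j=\pi_j/\nu .
\end{equation}

The map $P_tT_K$ still takes values in $K$, and it is close to a polynomial of degree about $1/t$. It is therefore described by about $p^{1/t}$ numbers. The price is that its image is a rarer event than $K$. We show that the loss is $e^{O(tp)}$ in general and $e^{O(t^2p)}$ for Gaussian $\nu$. Balancing $1/t$ against $tp$ or $t^2p$ gives the exponents $1/2$ and $1/3$.

\subsection{Parameter Tuning}
We use $\lambda_1=\sqrt{2\ln(2M/\delta)}$ with $\delta=1/40$, and $\lambda_2=L$. The values of $t$ and $\eta$ are given in the proof of Theorem~\ref{thm:upper}. If $\nu$, $\alpha$ or $\kappa$ is known only to lie in a finite list, we merge the corresponding dictionaries. This adds the logarithm of the length of the list to $\ln M$. For instance, suppose $\nu_x$ is an unknown Gaussian whose mean, covariance and inverse covariance are polynomially bounded. A list of $\exp(O(p^2\ln(mp)))$ Gaussians contains one within total variation distance $1/(100m)$ of $\nu_x$. Using it leaves the exponent below unchanged and lowers the success probability by at most $0.01$.

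\section{Theory}
We first record that the penalized objective certifies the decision under any logging policy. This is a routine union bound. The proofs of all statements are in the appendix.

\begin{theorem}\label{thm:certificate}
Suppose Assumptions \ref{as:noise} and \ref{as:objective} hold. For any fixed dictionary, with probability at least $1-\delta$,
\[
\mu(x,\hat z)\le\hat\mu_{\hat\jmath}+\lambda_1\sqrt{V_{\hat\jmath}}+\lambda_2B_{\hat\jmath}\le\min_j\Big\{\sum_iw_i^j\mu(x,Z_i)+2\lambda_1\sqrt{V_j}+2LB_j\Big\}.
\]
\end{theorem}

Our main result is that the dictionary (\ref{eq:dictionary}) makes the right side small with subexponentially many observations.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:noise}--\ref{as:logging} hold, and let $\Lambda=\ln\big(ep\,[1+\kappa LD\eps^{-1}\ln(e/\alpha)]\big)$. Given $m$, the rule (\ref{eq:rule}) satisfies
\[
\mu(x,\hat z)\le q_\alpha+\eps
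\]
with probability at least $0.9$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\nu$ is Gaussian, or is a Gaussian conditioned on a set $\mathcal Z$ of probability at least $1/2$, and
\[
m\ge\frac{\kappa^3}{\alpha^4\eps^2}\exp\big(Cp^{1/3}(\Lambda\ln p)^{2/3}\big);
\]
\item[(b)] $\nu$ is any log-concave density, and
\[
m\ge\frac{\kappa^3}{\alpha\eps^2}\exp\big(C\sqrt{p\Lambda\ln p}\big).
\]
\end{enumerate}
\end{theorem}

In particular, if the $\eps$-optimal decisions have $\nu$-mass at least $\alpha$, the regret is at most $2\eps$. The result also gives the usual form of single-policy coverage. If $|\mu|\le1$, a randomized decision $\pi\le b\nu$ has expected cost at least $q_\alpha-2b\alpha$. Taking $\alpha=\eps/(2b)$, we compete with all such $\pi$ up to $2\eps$.

Neither exponent can be improved. Take no covariates, $\mathcal Z=\R^p$, $L=1$, $\alpha=1/32$, and decisions drawn exactly from a known law $\nu$. Let $n^*(\nu,\eps)$ be the least $n$ for which some algorithm achieves $\mu(\hat z)\le q_\alpha+\eps$ with probability $0.9$ on every instance satisfying Assumptions \ref{as:noise} and \ref{as:objective}.

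\begin{theorem}\label{thm:lower}
Let $p$ be sufficiently large and $\exp(-p^{1/5})\le\eps\le p^{-2}$. Then:
\begin{enumerate}
\item[(a)] $\ln n^*(\gamma,\eps)=\Omega\big(p^{1/3}\ln^{2/3}(1/\eps)\big)$;
\item[(b)] $\ln n^*(\nu,\eps)=\Omega\big(\sqrt{p\ln(1/\eps)}\big)$ for the uniform law $\nu$ on some convex body in $[-2,2]^p$;
\item[(c)] $\ln n^*(\nu,\eps)=\Omega(p)$ for some law $\nu$ on $[-2,2]^p$ that is not log-concave.
\end{enumerate}
\end{theorem}

In this range $\Lambda=O(\ln(1/\eps))$. The exponents in Theorems \ref{thm:upper} and \ref{thm:lower} therefore agree, as functions of both $p$ and $\eps$, up to factors $(\ln p)^{2/3}$ in (a) and $(\ln p)^{1/2}$ in (b). Part (c) shows that convexity of the cost does not suffice without a condition on the logging law. The two theorems immediately give the following.

\begin{corollary}
Fix $a\ge2$ and let $\eps=p^{-a}$. As $p\to\infty$,
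\[
n^*(\gamma,\eps)=\exp\big(p^{1/3+o(1)}\big),\qquad \sup_\nu n^*(\nu,\eps)=\exp\big(p^{1/2+o(1)}\big),
\]
where the supremum is over log-concave densities with $D\le2\sqrt p$.
\end{corollary}

The next example shows that these sample sizes are far too small for learning the cost, even on the logged distribution.

\begin{example}\label{ex:learning}
Let $p$ be large, let $Z_i\sim\gamma$, and let the costs be observed without noise. If $n\le e^{p/100}$, then for every estimator $\hat\mu$ there is a convex $1$-Lipschitz $\mu$ with $\E\int|\hat\mu-\mu|\,d\gamma\ge1/(4\sqrt p)$.
\end{example}

\subsection{Tractability}
Solving (\ref{eq:rule}) by enumeration takes doubly exponential time. For Gaussian logging, a different parametrization of the smoothed maps turns the search into a convex problem, which stochastic gradient descent solves in one pass over the data. We count arithmetic operations, evaluations of elementary functions and Gaussian draws at unit cost.

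\begin{theorem}\label{thm:algorithm}
Suppose Assumptions \ref{as:noise} and \ref{as:objective} hold with $L\ge1$, there are no covariates, and $Z_i\sim\gamma$. Define $\Lambda$ with $\kappa=1$ and $D=\sqrt p$, and suppose $\Lambda^2\le p/27$. There is an algorithm that achieves $\mu(\hat z)\le q_\alpha+\eps$ with probability at least $0.9$, using at most $\alpha^{-C}\exp(Cp^{1/3}\Lambda^{4/3})$ observations and operations.
\end{theorem}

For $L=1$, $\alpha=1/32$ and $\eps=p^{-a}$ with $a\ge2$, the running time is $\exp(p^{1/3+o(1)})$. By Theorem~\ref{thm:lower}, reading the necessary data already takes this long.

\section{Conclusions}
For convex costs, choosing a good decision from observational data is much easier than predicting its cost, and much harder than optimizing with experiments. The geometry of the logging law determines where between these two the problem lies, and uncertainty penalization attains the optimal exponents.

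Some questions remain. We need an approximate reference law, and we do not know whether $\exp(p^{1/2+o(1)})$ observations suffice when the log-concave law is entirely unknown. Our running time bound covers only Gaussian logging. Our lower bounds use essentially binary costs, and we have not proved them for additive Gaussian noise. Finally, the gain concerns the decision dimension. Covariates are handled by localization, at the usual price in $d$.

\small
\begin{thebibliography}{99}
\bibitem{agarwal} A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. arXiv:1107.1744, 2011.
\bibitem{ac} M. Agueh, G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{bs} E. Balkanski, Y. Singer. The sample complexity of optimizing a convex function. \emph{COLT}, 2017.
\bibitem{bm} D. Bertsimas, C. McCord. Optimization over continuous and multi-dimensional decisions with observational data. \emph{NeurIPS}, 2018.
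\bibitem{bk} P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\bibitem{borell} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
\bibitem{brenier} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.
\bibitem{dehaan} L. de Haan. A spectral representation for max-stable processes. \emph{Ann. Probab.} 12, 1984.
\bibitem{di} Q. Di, Q. Zhao, K. Ji, Q. Gu. Decision-entropy modulus: sharp complexity characterizations for offline bandits. arXiv:2612.44285.
\bibitem{fkm} A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. \emph{SODA}, 2005.
\bibitem{follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.
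\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{jin} Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? \emph{ICML}, 2021.
\bibitem{kz} N. Kallus, A. Zhou. Policy evaluation and optimization with continuous treatments. \emph{AISTATS}, 2018.
\bibitem{kos} A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\bibitem{lattimore} T. Lattimore. Bandit convex optimisation. arXiv:2402.06535, 2024.
\bibitem{lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{maurer} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} 4, 2003.
\bibitem{mp} A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
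\bibitem{mccann} R. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem{nazarov} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2003.
\bibitem{npt} A. Nazin, B. Polyak, A. Tsybakov. Optimal and robust kernel algorithms for passive stochastic approximation. \emph{IEEE Trans. Inform. Theory} 38, 1992.
\bibitem{rashid} P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: a tale of pessimism. \emph{NeurIPS}, 2021.
\bibitem{sj} A. Swaminathan, T. Joachims. Counterfactual risk minimization. \emph{ICML}, 2015.
\bibitem{wks} L. Wang, A. Krishnamurthy, A. Slivkins. Oracle-efficient pessimism: offline policy optimization in contextual bandits. arXiv:2306.07923, 2023.
\bibitem{xie} T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
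\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}
\normalsize

\appendix
\section{Proofs}
We start with two lemmas, one for the upper bounds and one for the lower bounds. The first uses the following facts \cite{brenier,mccann}. If $\pi$ is a density on $\R^p$ with finite second moment, there is a convex $\psi$ whose gradient $T$ carries $\gamma$ to $\pi$. The distributional Hessian of $\psi$ is a positive semidefinite matrix-valued measure. The density $J$ of its absolutely continuous part satisfies
\begin{equation}\label{eq:ma}
\phi(h)=\pi(T(h))\det J(h)\quad\text{for almost every }h.
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\pi$ and $T$ be as above. For $t>0$, let $\rho=e^{-t}$ and let $\pi_t$ be the law of $P_tT(G)$.
\begin{enumerate}
\item[(a)] If $\pi$ is supported in a closed convex set, then $P_tT$ takes values in that set.
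\item[(b)] If $\pi\le b\nu$ with $\nu$ log-concave, then $\pi_t\le be^{2tp}\nu$.
\item[(c)] If $\pi\le b\phi$, then $\pi_t\le b^{1/\rho^2}\phi_\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=1-\rho^2\le2t$. Fix $g$, and let $H=\rho g+\sqrt s\,G$ and $y=P_tT(g)=\E T(H)$. The law of $H$ has bounded density with respect to $\gamma$, so $T(H)$ is square integrable. Since $y$ is an average of values of $T$, (a) holds.

The map $P_tT$ is smooth, with Jacobian $\rho A$ at $g$, where $A=s^{-1/2}\E[T(H)G^\top]$. Integrating by parts, $A$ is the integral of the density of $H$ against the distributional Hessian of $\psi$. Hence $A$ is symmetric and $A\succeq\E J(H)\succ0$. As this holds at every $g$, the map $P_tT$ is injective. The density $\pi_t$ vanishes off its image, and
\begin{equation}\label{eq:density}
\pi_t(y)=\frac{\phi(g)}{\rho^p\det A}.
\end{equation}
Suppose $\pi\le e^{-\Phi}$ with $\Phi$ convex. Concavity of $\ln\det$ and (\ref{eq:ma}) give
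\begin{equation}\label{eq:logdet}
\begin{aligned}
\ln\det A\ge\E\ln\det J(H)&\ge\E\Phi(T(H))+\E\ln\phi(H)\\
&=\E\Phi(T(H))+\ln\phi(g)+\tfrac s2(|g|^2-p).
\end{aligned}
\end{equation}
By Jensen's inequality, $\E\Phi(T(H))\ge\Phi(y)$. Then (\ref{eq:density}) yields $\pi_t(y)\le\rho^{-p}e^{sp/2}e^{-\Phi(y)}$, which proves (b).

For (c), take $\Phi=-\ln(b\phi)$ and keep the gain in Jensen's inequality:
\[
\E\Phi(T(H))-\Phi(y)=\tfrac12\E|T(H)-y|^2\ge\tfrac s2\operatorname{tr}(A^2)\ge\tfrac s2(p+2\ln\det A).
\]
Here we used Bessel's inequality for the coordinates of $G$, and then $a^2\ge1+2\ln a$ for each eigenvalue $a$ of $A$. When we substitute this into (\ref{eq:logdet}), the terms $sp/2$ cancel and we obtain
\[
\rho^2\ln\det A\ge\tfrac12|y|^2-\tfrac{\rho^2}2|g|^2-\ln b .
\]
Together with (\ref{eq:density}), this is (c).
\end{proof}

In the next lemma, $\zeta$ is a Gumbel variable, so that $P(\zeta\le y)=\exp(-e^{-y})$.

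\begin{lemma}\label{lem:poisson}
Let $\sigma$ be a nonzero finite measure on the ball $\{|u|\le R\}$, and let $I(z)=\int e^{\langle u,z\rangle}\sigma(du)$. There is a random nonnegative, convex, $R$-Lipschitz function $f$ such that:
\begin{enumerate}
\item[(a)] $f(z)$ has the law of $(\ln I(z)+\zeta)_+$ for every $z$;
\item[(b)] for all $z_1,\dots,z_n$, the law of $(f(z_1),\dots,f(z_n))$ is within total variation distance $2\sum_{l<i}I\big(\frac{z_i+z_l}2\big)$ of the product of its marginals.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a Poisson process of points $(u,a)$ with intensity $\sigma(du)e^{-a}da$. Let $f(z)$ be the supremum of $0$ and the numbers $\langle u,z\rangle+a$. The set $\{(u,a):\langle u,z\rangle+a>y\}$ has intensity $I(z)e^{-y}$. This proves (a) and shows that $f$ is finite.

The value $f(z_i)$ depends only on the points in $A_i=\{(u,a):\langle u,z_i\rangle+a>0\}$. For each $i$, recompute it after replacing the points in $A_i\cap\bigcup_{l<i}A_l$ by a fresh independent copy. The recomputed values are independent and have the same marginals. They equal the original values unless one of these overlaps contains an original or a fresh point. Every $(u,a)\in A_i\cap A_l$ satisfies $\langle u,(z_i+z_l)/2\rangle+a>0$, so $A_i\cap A_l$ has intensity at most $I((z_i+z_l)/2)$. A union bound gives (b).
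\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:certificate}]
Condition on all $(X_i,Z_i)$. The weights are then fixed, so with probability at least $1-\delta$ we have $|\sum_iw^j_i\xi_i|\le\lambda_1\sqrt{V_j}$ for all $j$. On this event,
\[
\Big|\hat\mu_j-\sum_iw_i^j\mu(x,Z_i)\Big|\le\lambda_1\sqrt{V_j}+LB_j\qquad\text{for all }j.
\]
The first claimed inequality follows because $\mu(x,z^j)\le\sum_iw^j_i\mu(x,Z_i)$. The second follows from the definition of $\hat\jmath$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first bound the size of the dictionary. Let $\bar z=\E_\nu Z$. By Borell's lemma \cite{borell}, $(\E_\nu|Z-\bar z|^{2k})^{1/2k}\le CkD$ for $k\ge1$. H\"older's inequality with $k=\ln(e/\alpha)$ gives, whenever $\nu(K)\ge\alpha$,
\[
\|T_K-\bar z\|\le\alpha^{-1/2k}\big(\E_\nu|Z-\bar z|^{2k}\big)^{1/2k}\le R:=CD\ln(e/\alpha).
\]
Set $\eta=\min\{R,\ \eps/(640\kappa^2L)\}$ and $r=\lceil t^{-1}\ln(4R/\eta)\rceil$. The Hermite terms of $P_tT_K-\bar z$ of degree above $r$ have total norm at most $e^{-tr}R\le\eta/4$. Dropping them turns an $\eta$-separated family into an $\eta/2$-separated subset of a ball of radius $R$, in a space of dimension at most $p(p+1)^r$. Comparing volumes, $\ln M\le p(p+1)^r\ln(1+4R/\eta)$. Since $\ln(4R/\eta)=O(\Lambda)$,
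\begin{equation}\label{eq:size}
\ln\ln(80M)=O\big((1+\Lambda/t)\ln p+\ln\Lambda\big).
\end{equation}

Next, we find a good member. Let $K=\{z\in\mathcal Z:\mu(x,z)\le q_\alpha\}$, which is closed and convex with $\nu(K)\ge\alpha$. By maximality, some member $j$ of the separated family is within $\eta$ of $P_tT_K$. By Lemma~\ref{lem:smooth}(a), that member takes values in $\mathcal Z$ and $P_tT_K$ takes values in $K$. Writing $e(z)=(\mu(x,z)-q_\alpha)_+$, we get $\int e\,d\pi_j\le L\eta$. In particular, $\pi_j\{e\le\eps\}\ge1/2$. Put $\Gamma=\int\pi_j^2/\nu$. Assumption~\ref{as:logging} gives
\[
\E_{\nu_x}W_j\ge\frac1{2\kappa},\qquad\E_{\nu_x}W_j^2\le\kappa\Gamma,\qquad\E_{\nu_x}[W_je]\le\kappa L\eta .
\]
Given $m$, the relevant decisions are i.i.d.\ with law $\nu_x$. Suppose $m\ge640\kappa^3\Gamma$. By the inequalities of Chebyshev and Markov, each of the bounds
\[
\sum_iW_j(Z_i)\ge\frac m{4\kappa},\qquad\sum_iW_j(Z_i)^2\le40m\kappa\Gamma,\qquad\sum_iW_j(Z_i)e(Z_i)\le40m\kappa L\eta
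\]
fails with probability at most $1/40$. When all three hold, $V_j\le640\kappa^3\Gamma/m$ and
\[
\sum_iw^j_i\mu(x,Z_i)\le q_\alpha+160\kappa^2L\eta\le q_\alpha+\eps/4.
\]
Also $2LB_j\le\eps/4$. Theorem~\ref{thm:certificate} with $\delta=1/40$ now gives $\mu(x,\hat z)\le q_\alpha+\eps$ with probability at least $0.9$, provided that
\begin{equation}\label{eq:enough}
m\ge C\kappa^3\eps^{-2}\,\Gamma\ln(80M).
\end{equation}

Finally, we choose $t$. For log-concave $\nu$, Lemma~\ref{lem:smooth}(b) gives $\Gamma\le e^{2tp}/\alpha$. With $t=\sqrt{\Lambda\ln p/p}$, (\ref{eq:size}) and (\ref{eq:enough}) prove (b).

In case (a), $\Gamma$ is affine invariant, so we compute it in coordinates where $\phi\le\nu\le2\phi$ on $\mathcal Z$. For $t\le1/3$ we have $s=1-e^{-2t}\le1/2$, and Lemma~\ref{lem:smooth}(c) gives
\[
\Gamma\le(2/\alpha)^4\int\phi_\rho^2/\phi=(2/\alpha)^4(1-s^2)^{-p/2}\le(2/\alpha)^4e^{3t^2p}.
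\]
If $\Lambda\ln p\le p/27$, the choice $t=(\Lambda\ln p/p)^{1/3}$ proves (a). Otherwise $\sqrt{p\Lambda\ln p}=O(p^{1/3}(\Lambda\ln p)^{2/3})$, and (a) follows from (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We compare a random convex cost with a deterministic one that equals its mean on almost all of the logged region. The two call for opposite decisions, but cannot be told apart until two records meet the same affine piece.

Define $\theta=e^{-\ell}$ by $\eps=\theta^8/(2p)$. Then $\ell$ is of order $\ln(1/\eps)$, $\ell\le p^{1/5}$, and $\ell\to\infty$ with $p$. Write $z=(s,v)$ with $s\in\R$ and $v\in\R^{p'}$, where $p'=p-1$. Under $\nu$ the components $S$ and $V$ are independent. The variable $S$ is standard normal in (a) and uniform on $[-2,2]$ otherwise. In all cases $[1,2]$ and $[-2,-1]$ each have probability at least $1/8$, and $\E e^{aS}\le e^{2a^2}$. In cases (a), (b) and (c), respectively, let
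\[
k=(\ell^2p')^{1/3},\qquad k=\lceil\sqrt{p\ell}\,\rceil,\qquad k=p .
\]
Then $\ell^2=o(k)$ and $k\le p$. We must show that $n^*\ge e^{\Omega(k)}$.

\emph{Step 1: the intensity.} We construct a function $I_0(v)=\int e^{\langle u,v\rangle}\sigma_0(du)$, with $\sigma_0$ supported in $\{|u|\le p/2\}$, such that for independent copies $V,V'$,
\begin{equation}\label{eq:three}
P\big(I_0(V)\le1\big)\ge\tfrac12,\qquad P\big(I_0(V)\notin[\theta,e^{p/8}]\big)\le e^{-\Omega(k)},\qquad\E I_0\big(\tfrac{V+V'}2\big)\le e^{-\Omega(k)}.
\end{equation}

In case (a), $V$ is standard Gaussian. Let $\tau^2=k/p'\le1/4$ and $Q(v)=\sum_i\ln\cosh(\tau v_i)$. A multiple of the uniform measure on $\{\pm\tau\}^{p'}$ gives $\ln I_0(v)=Q(v)-\E Q(V)-\ell/2$. From $y^2/2-y^4/12\le\ln\cosh y\le y^2/2$ we get $\E Q(V)\ge7k/16$. The same bounds show that the second moments of the summands of $Q(V)$ add up to at most $\beta:=3k^2/(4p')=3\ell^2/(4k)$. Chebyshev's inequality gives $P(I_0(V)>1)\le3/k$. The summands are independent and nonnegative, so $P(Q(V)\le\E Q(V)-y)\le e^{-y^2/2\beta}$ \cite{maurer}. Hence $P(I_0(V)<\theta)\le e^{-k/6}$. Since $\E I_0(V)\le e^{k/2}$ and $k=o(p)$, Markov's inequality handles the event $I_0(V)>e^{p/8}$. Lastly, $\E I_0((V+V')/2)\le e^{k/4-7k/16}$.

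In case (b), $V$ has $N=\lfloor p'/k\rfloor$ independent blocks $V^1,\dots,V^N$, each uniform on the unit ball of $\R^k$. Its remaining coordinates are independent and uniform on $[-1,1]$. Let $\chi(y)=\ln\E e^{yu_1}$, where $u$ is uniform on the ball of radius $6k$ in $\R^k$. The function $\chi$ is convex, $6k$-Lipschitz and increasing on $[0,\infty)$, with $\chi(0)=0$. Since $P(u_1\ge3k)\ge4^{-k}$, we have $\chi(1)\ge k$. Take
\[
I_0(v)=\frac1N\sum_{i=1}^N\exp\big(\chi(|v^i|)-\chi(1)\big),
\]
so that $I_0(V)\le1$. A summand is below $e^{-\ell/2}$ only if $|V^i|<1-\ell/(12k)$, which has probability at most $e^{-\ell/12}$. The probability that at least half of the summands are this small is at most $2^Ne^{-\ell N/24}=e^{-\Omega(k)}$. Otherwise $I_0(V)\ge e^{-\ell/2}/2\ge\theta$. For two independent points of the unit ball, the inner product exceeds $1/2$ with probability at most $(3/4)^{k/2}\le e^{-k/8}$. If it does not, their midpoint has norm at most $\sqrt3/2$. By convexity, $\chi(\sqrt3/2)-\chi(1)\le-(1-\sqrt3/2)k\le-k/8$. Thus $\E I_0((V+V')/2)\le2e^{-k/8}$.

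In case (c), $V$ is uniform on $\{\pm1\}^{p'}$ and $I_0(v)=\prod_i(\cosh v_i/\cosh1)$. Then $I_0(V)=1$ and $\E I_0((V+V')/2)=\big((1+1/\cosh1)/2\big)^{p'}$. This proves (\ref{eq:three}) in all cases.

\emph{Step 2: the two instances.} Let $f$ be given by Lemma~\ref{lem:poisson} for $I(z)=I_0(v)e^{2\ell(s-3)}$, with $R=p/2+2\ell$. The function
\[
\Psi(y)=\E(y+\zeta)_+=\int_0^\infty\big(1-\exp(-e^{y-a})\big)\,da
\]
is convex, nondecreasing and $1$-Lipschitz, and $e^y/2\le\Psi(y)\le e^y$ for $y\le0$. Define
\begin{align*}
p\,\mu_1(z)&=f(z)+\theta^8(1-s)_+,\\
p\,\mu_0(z)&=\Psi\big(\max\{\ln I_0(v),-\ell\}+2\ell(s-3)\big)+\theta^8(1-s)_+ .
\end{align*}
Because $\ln I_0$ is convex and $p/2$-Lipschitz, both functions are nonnegative, convex and $1$-Lipschitz. Moreover, $\E\mu_1(z)=\mu_0(z)$ whenever $I_0(v)\ge\theta$. Under either function $\mu$, let the observed cost be Bernoulli with mean $\mu(Z)$ if $\mu(Z)\le1$, and equal to $\mu(Z)$ otherwise. Assumption~\ref{as:noise} then holds.

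The set $\{s\in[1,2],\ I_0(v)\le1\}$ has $\nu$-mass at least $1/16$, and at each of its points $P(f(z)>0)\le I(z)\le\theta^2$. By Markov's inequality, with probability at least $1-2\theta^2$ the function $\mu_1$ vanishes on half of this set, and then $q_\alpha=0$. Since $\mu_1\ge2\eps$ for $s\le0$, success then requires the output to have first coordinate $\hat s>0$.

On the set $\{s\in[-2,-1],\ I_0(v)\le1\}$ we have $\mu_0\le4\theta^8/p$, so under $\mu_0$ the benchmark satisfies $q_\alpha\le8\eps$. For $s>0$ we have $\mu_0\ge\Psi(-7\ell)/p\ge\eps/\theta>9\eps$. Success under $\mu_0$ therefore requires $\hat s\le0$. It follows that, if some algorithm succeeds with probability $0.9$ on every instance, the laws of the data under $\mu_0$ and under the random $\mu_1$ are at total variation distance at least $0.8-2\theta^2\ge1/2$.

\emph{Step 3: the distance is small.} Outside an event of probability $ne^{-\Omega(k)}$, every logged decision $Z_i=(s,v)$ has $I_0(v)\in[\theta,e^{p/8}]$ and $2\ell|s|\le p/8$. Condition on such a design. By Lemma~\ref{lem:poisson}(b), we may replace the values $f(Z_i)$ by independent ones. Averaged over designs, the cost in total variation is at most
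\[
n^2\,\E I\big(\tfrac{Z_1+Z_2}2\big)\le n^2e^{4\ell^2}e^{-\Omega(k)}=n^2e^{-\Omega(k)}.
\]
After the replacement, the observed costs are independent in both models. We have $I(Z_i)\le e^{p/4}$ and $\theta^8(1-s)_+\le p/2$, so $P(\mu_1(Z_i)>1+y)\le e^{-p/4-py}$ for $y\ge0$. Hence $\E[\mu_1(Z_i)\one\{\mu_1(Z_i)>1\}]\le2e^{-p/4}$. Since $\E\mu_1(Z_i)=\mu_0(Z_i)\le1$, under the random $\mu_1$ we get
\[
P(U_i=1)\ge\mu_0(Z_i)-2e^{-p/4},\qquad P(U_i=0)\ge1-\mu_0(Z_i).
\]
The two laws of $U_i$ are thus within $2e^{-p/4}$. The total distance is at most $n^2e^{-\Omega(k)}$, and Step 2 forces $n\ge e^{\Omega(k)}$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:learning}]
Apply Lemma~\ref{lem:poisson} with $I(z)=e^{-3p/32}\prod_i\cosh(z_i/2)$ and $R=\sqrt p/2$, and let $\mu=2f/\sqrt p$. Let $Z_0\sim\gamma$ be a new point. We have $\E I((Z_0+Z_1)/2)=e^{-p/32}$. So, up to total variation $(n+1)^2e^{-p/32}=o(1)$, the value $f(Z_0)$ is independent of the observed costs given $Z_0,\dots,Z_n$. As $\E\ln\cosh(G_1/2)\ge7/64>3/32$, we have $I(Z_0)\ge1$ with probability $1-o(1)$. The events $\zeta\le0$ and $\zeta\ge1$ each have probability above $0.3$. When $I(Z_0)\ge1$, any prediction of $f(Z_0)$ errs by at least $1/2$ on one of them. The expected error in predicting $\mu(Z_0)$, averaged over $f$, is therefore at least $(0.3-o(1))/\sqrt p$.
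\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
We subtract the first observed cost from the others and discard that record. With probability at least $0.95$, the shifted function satisfies $|\mu(0)|\le CL\sqrt p$, and we condition on this. Set
\[
t=(\Lambda^2/p)^{1/3},\quad\beta^2=C\ln\frac{eL}{\alpha\eps},\quad b=2\beta,\quad N=\lceil(8L\beta/\eps)^2\rceil,\quad r=\Big\lceil\frac1t\ln\frac{12Lb}\eps\Big\rceil,
\]
with $C$ large, and let $\rho=e^{-t}$ and $s=1-\rho^2$. Then $t\le1/3$, $\ln(Np)=O(\Lambda)$ and $r=O(\Lambda/t)$.

Let $g=(g_1,\dots,g_N)$ be standard Gaussian in $(\R^p)^N$, and let $Ag=N^{-1/2}\sum_ig_i$. A \emph{control} is a square integrable map $u=(u_1,\dots,u_N)$ in which $u_i\in\R^p$ depends only on $g_1,\dots,g_{i-1}$. Define
\[
F(u)=\E\,\mu\big(\rho A(g+u(g))\big).
\]
The functional $F$ is convex, and $\mu(\rho A\,\E u)\le F(u)$. It therefore suffices to find a control with $F(u)\le q_\alpha+\eps$. We search in the space $\mathcal H$ of polynomial controls of degree at most $r$. Its dimension is $e^{O(r\Lambda)}$. It has an orthonormal basis $(e_a)$ in which each element has a single nonzero coordinate, equal to a normalized Hermite polynomial.

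\emph{Step 1: a good control exists.} Let $K=\{\mu\le q_\alpha\}$. F\"ollmer's construction \cite[Theorem 2 and its proof]{lehec} gives a filtered space with a Brownian motion $\mathbb B$ and an adapted drift $v$ with the following properties. The point $\mathbb B_1+\int_0^1v$ has law $\gamma(\cdot\mid K)$, and $\E\int_0^1|v|^2=2\ln(1/\gamma(K))$. Moreover, $\int_0^\tau v\cdot d\mathbb B+\frac12\int_0^\tau|v|^2$ is the logarithm of the likelihood ratio up to time $\tau$, so it is at most $\ln(1/\alpha)$.

Let $v'$ equal $v$ until $\int_0^\tau|v|^2$ reaches $\beta^2$, and $0$ afterwards. If this level is reached, the stochastic integral is at most $-\beta^2/4$ at that time. By the exponential martingale inequality, this has probability at most $e^{-\beta^2/32}$. By Cauchy--Schwarz, $\E|\int_0^1(v-v')|\le\beta e^{-\beta^2/64}$. We now discretize with a delay of one step:
\[
g_i=\sqrt N\,(\mathbb B_{i/N}-\mathbb B_{(i-1)/N}),\qquad\bar v_1=0,\qquad\bar v_{i+1}=\sqrt N\int_{(i-1)/N}^{i/N}v'\quad(i<N).
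\]
Then $|\bar v|\le\beta$, and $A(g+\bar v)$ is within $\beta/\sqrt N$ of $\mathbb B_1+\int_0^1v'$. Hence $\E\mu(A(g+\bar v))\le q_\alpha+\eps/4$.

Because later increments are independent of the past, $\E[\bar v\mid g]$ is a control. So is $u^*=\rho^{-1}P_t\E[\bar v\mid g]$, and $|u^*|\le b$. Since $\rho A(g+u^*)=P_t\E[A(g+\bar v)\mid g]$, Jensen's inequality gives $F(u^*)\le q_\alpha+\eps/4$. The truncation $u^\circ\in\mathcal H$ of $u^*$ to degree $r$ satisfies $\|u^\circ\|\le b$ and $\|u^*-u^\circ\|\le be^{-tr}\le\eps/(12L)$.

\emph{Step 2: a bounded descent direction.} No control depends on $g_N$. Write $\E_N$ for the expectation over $g_N$, and let $\bar g=(g_N,\dots,g_N)$. The function $y\mapsto\E_N\mu(\rho A(g+y))$ is convex and $L$-Lipschitz, with gradient $\E_N[\mu(\rho A(g+y))\bar g]$. For $u\in\mathcal H$, let $h_u(g)$ be this gradient at $y=u(g)$ if $|u(g)|\le2b$, and let $h_u(g)=3Lu(g)/|u(g)|$ otherwise. In the second case,
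\[
h_u\cdot(u-u^*)\ge3L(|u|-b)\ge L|u-u^*| .
\]
Using convexity in the first case and the Lipschitz bound in the second, we get $F(u)-F(u^*)\le\langle h_u,u-u^*\rangle$, where the inner product is that of $L^2(\gamma)$. Since $|h_u|\le3L$,
\begin{equation}\label{eq:descent}
F(u)\le q_\alpha+\eps/2+\langle h_u,u-u^\circ\rangle .
\end{equation}

\emph{Step 3: estimating the direction from one record.} Given a record $(Z,U)$, draw a standard Gaussian $y\in(\R^p)^N$ conditioned on $\rho Ay=Z$. Solve $g+u(g)=y$ one block at a time. Put
\[
Q=\phi_\rho(Z)/\phi(Z),\qquad\Delta=\exp\big(g\cdot u(g)+\tfrac12|u(g)|^2\big),\qquad\iota=\one\{|u(g)|\le2b\}.
\]
Reweighting by $Q$ makes $y$ standard Gaussian. The map $g\mapsto g+u(g)$ has Jacobian determinant one, so reweighting further by $\Delta$ makes $g$ standard Gaussian. Write $\tilde\E$ for the expectation reweighted by $Q\Delta$. Under it, $Z=\rho A(g+u(g))$ and $U$ still has conditional mean $\mu(Z)$. With an independent standard Gaussian $g'$, the quantity
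\[
\hat h_a=Q\Delta\,\iota\,U\,\big(\bar g\cdot e_a(g)\big)+3L\,\one\{|u(g')|>2b\}\,\frac{u(g')\cdot e_a(g')}{|u(g')|}
\]
is therefore an unbiased estimate of $\langle h_u,e_a\rangle$.

The second term has second moment at most $9L^2$. By H\"older's inequality, the second moment of the first term is
\[
\tilde\E\big[Q\Delta\iota U^2(\bar g\cdot e_a)^2\big]\le\big(\tilde\E[Q^4\Delta^{-1}]\;\tilde\E[\iota\Delta^5]\;\tilde\E[\iota U^8]\;\tilde\E[(\bar g\cdot e_a)^8]\big)^{1/4}.
\]
The first factor equals $\E Q^5=[(1-s)^4(1+4s)]^{-p/2}=e^{O(t^2p)}$. The second is at most $e^{60b^2}$, because $\tilde\E\exp(5g\cdot u-\frac{25}2|u|^2)=1$ for every control. The third is at most $(CL(\sqrt p+b))^8$. The fourth is at most $7^{4(r+1)}$ by Gaussian hypercontractivity \cite{janson}, as $\bar g\cdot e_a$ is a polynomial of degree at most $r+1$ and norm one. Summing over $a$, the estimate $\hat h=\sum_a\hat h_ae_a$ has $\E\|\hat h\|^2\le\Sigma^2$, where
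\[
\ln\Sigma=O(r\Lambda+t^2p+b^2)=O\big(p^{1/3}\Lambda^{4/3}+\ln(1/\alpha)\big).
\]

\emph{Step 4: descent.} Start from $u^1=0$. At step $i$, form $\hat h^i$ from a new record, move by $-b\hat h^i/(\Sigma\sqrt n)$, and project onto the ball of radius $b$ in $\mathcal H$. The standard estimate for projected gradient steps \cite{zinkevich} gives
\[
\sum_{i\le n}\langle\hat h^i,u^i-u^\circ\rangle\le\frac{b\Sigma\sqrt n}2+\frac b{2\Sigma\sqrt n}\sum_{i\le n}\|\hat h^i\|^2 .
\]
The right side is nonnegative with mean at most $b\Sigma\sqrt n$. The martingale $\sum_i\langle h_{u^i}-\hat h^i,u^i-u^\circ\rangle$ has variance at most $4b^2\Sigma^2n$. By the inequalities of Markov and Chebyshev and by (\ref{eq:descent}), the average iterate $\bar u$ satisfies
\[
F(\bar u)\le q_\alpha+\eps/2+Cb\Sigma/\sqrt n
\]
with probability at least $0.95$. We take $n=\lceil(2Cb\Sigma/\eps)^2\rceil$ and output $\hat z=\rho A\int\bar u\,d\gamma$, which is read from the constant coefficients of $\bar u$. Each step takes time polynomial in the dimension of $\mathcal H$, and this gives the stated bound.
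\end{proof}

\end{document}
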